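# Tight Variance Ratios for Step-Counting Sketches of Packet Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive sample-and-hold (ASH) and step-counting sample-and-hold (SSH) summarize a packet stream using a cache of $k$ flows. They select the same flows as weighted sampling without replacement (WS), which needs the exact size of every flow. Their variances are known to be ordered: WS is best, followed by SSH and then ASH. We determine how far apart they can be. Our measure is the sum of per-flow variances of packet counts, when every packet is processed and the initial sampling rate is 1.

The worst ratio to WS is exactly $k$ for ASH and $(\frac12+o(1))\ln^3k$ for SSH. On every stream with at least $2k+2$ flows, a ratio of $K$ for ASH implies a ratio of $O(\log^3(2K))$ for SSH.

The discretization proposed for routers loses this advantage. If the sampling rate $p$ is restricted to powers of a fixed $\mu\in[1/2,1)$, the worst ratio of SSH is $\Theta(k)$. If $-\ln(1-p)$ is restricted instead, it is $\Theta(k^{1-\mu}\ln^2k\cdot\min\{\ln k,1/(1-\mu)\})$. The exponent is optimal, for the same frequency of rate adaptations, among all online rules for lowering the rate. On long streams, $\Theta(\log k/\log\log k)$ adaptations per doubling of the length are necessary and sufficient for a polylogarithmic ratio.

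**Keywords:** sample-and-hold, step counting, rate adaptation, sketches, IP flows.

## 1. INTRODUCTION

A router has active counters for only a few of the flows that pass through it. A sketch of its traffic therefore lists a sample of flows, each with an *adjusted weight* whose expectation is the size of the flow. Sums of these weights estimate the sizes of subpopulations that are specified later.

Sample-and-hold [9, 11] caches a flow when one of its packets is sampled and counts its packets from then on. When the cache overflows, the sampling rate is lowered, an operation called a *rate adaptation*. ASH then resamples its counts to match the new rate. SSH [3, 4] retains the counts collected at each rate.

Cohen, Duffield, Kaplan, Lund, and Thorup [3, 4] showed that both algorithms produce the WS sample, and that the variance of SSH lies between those of WS and ASH for every flow. In [3] they also discretized the sampling rates to make adaptations rare. Their simulations showed a clear gain from step counting and little loss from discretization.

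The ordering does not say how large the gaps are. It is consistent with SSH being within a constant factor of WS, and also with SSH having the same worst case as ASH. We ask how much of the gap step counting closes, and how many rate adaptations this takes.

### Overview

*The variance ratio.* No bound holds flow by flow. A very large flow that starts late has almost no variance under WS, but sample-and-hold misses its first packets. We therefore compare sums of per-flow variances. The *ratio* of an algorithm is the supremum, over streams, of its sum divided by that of WS.

*Step counts.* The ratio of ASH is $k$ and that of SSH is $(\frac12+o(1))\ln^3k$ (Section 4). The three logarithms have a simple source. Among $k$ equal flows sampled at rate $p$, some flow remains at risk of eviction until each has about $(\ln k)/p$ packets. An eviction costs the square of this number, and about $\ln k$ evictions occur while $p$ halves. We also bound the gap on an individual stream in terms of the gap of ASH.

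*Discretized sampling rates.* With the grid of [3] and fixed $\mu$, the ratio of SSH is linear in $k$ (Section 5). Replacing the update $p\leftarrow\mu p$ by $1-p\leftarrow(1-p)^\mu$ reduces it to $k^{1-\mu}$, up to logarithmic factors that we determine. With $1-\mu=1/\ln k$ the ratio is $O(\log^3k)$. The number of adaptations per doubling of the stream is then $O(\log k)$, compared with order $k$ without discretization.

*Other adaptation rules.* For the same frequency of adaptations, no online rule for lowering the rate attains a smaller exponent, whichever unbiased estimator it uses.

*Scope.* The stream is fixed in advance, $k$ counts cached flows rather than memory words, and hybrid algorithms are not covered. In the worst-case streams, large flows hold nearly all counters, so our bounds do not conflict with the simulations in [3].

## 2. RELATED WORK

The closest work is [3, 4]. We take from it the rank-based view, the adjusted weights, and the variance ordering. The WS weights, and the method of conditioning on the ranks of all other flows, are due to Cohen and Kaplan [6]. Kompella and Estan [12] give the variance of fixed-rate sample-and-hold.

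Sums of per-flow variances are the usual measure for aggregated data, where priority sampling is essentially optimal [13]. For unaggregated data, no scheme is variance optimal on all inputs [5]. That paper, priority-based aggregation [7], and Unbiased Space Saving [14] give alternative sketches with good empirical accuracy. Ting [14] points out that ASH discards information about frequent items and that SSH avoids this, but does not bound the resulting gap. We know of no published $o(k)$ bound on the worst-case ratio for a cache of $k$ flows.

Viewing an adjusted weight as a martingale is standard [7, 14]. Our count of flows that become marked after the cache fills resembles the analysis of randomized marking in paging [10]. Batched rate adaptation appears in [8], and exponential ranks and discretized thresholds both appear in [1]. Our grid is the natural one for exponential ranks, and what is new is its guarantee.

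## 3. SKETCHING ALGORITHMS

We use the rank-based view of [4] after a monotone change of variable. Each packet has an independent exponential rank of mean 1. The rank of a flow is the smallest rank among its packets so far. After $n$ packets it has density $ne^{-ny}$. A threshold $y$ corresponds to the sampling rate $p(y)=1-e^{-y}$. We write
$$x(y)=\frac{1-p(y)}{p(y)}\le\frac1y,\qquad c(y)=\frac{1-p(y)}{p(y)^2}=\frac1{4\sinh^2(y/2)}\le\frac1{y^2}.$$

The *threshold* is infinite until $k+1$ flows have appeared. In the *pure* model it then equals the $(k+1)$st smallest flow rank. In a discretized model this value is rounded down to a grid. For $\mu\in[1/2,1)$ we consider two grids:

- the *rate grid* of [3], on which $p(y)\in\{\mu,\mu^2,\ldots\}$;
- the *exponential grid*, on which $y\in\{\mu^t:t\in\mathbb Z\}$.

A flow is cached when its rank is below the threshold. A packet *admits* or *evicts* a flow if the flow's status after the packet differs from its status before. An adaptation occurs only when a packet of an uncached flow falls below the threshold and the cache already holds $k$ flows.

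### Adjusted weights

Fix a flow $f$ with $w$ packets, and fix the ranks of all other flows. Its *conditional threshold* is the $k$th smallest rank among the other flows, rounded down if there is a grid, and infinite if there are fewer than $k$ others. The flow is cached exactly when its rank is below its conditional threshold. In that case the conditional and actual thresholds agree.

Let $\theta_j$, for $0\le j<w$, be the conditional threshold when packet $j+1$ of $f$ arrives. Let $\theta=\theta_w$ be its final value. Flows that are uncached at the end get weight zero. A cached flow gets one of the following weights, each of which is conditionally unbiased.

**WS** assigns $w/(1-e^{-w\theta})$, with conditional variance $w^2/(e^{w\theta}-1)$. We always take WS in the pure model.

**ASH** counts from the first packet of rank below $\theta$ and adds $x(\theta)$. Each packet up to and including that one contributes variance $x(\theta)$. The expected number of such packets is $(1-e^{-w\theta})/p(\theta)$, so the conditional variance is
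$$c(\theta)\Pr[f\text{ is cached at the end}].\tag{1}$$

**SSH** counts from the last admission. Let $u_1,\ldots,u_w$ be the packet ranks of $f$, and put
$$Q_{i,j}=\Pr[\min(u_i,\ldots,u_l)<\theta_l\text{ for all }i\le l\le j],\qquad Q_{i,i-1}=1.$$
If packets $i,\ldots,w$ are counted, the weight is
$$A=\sum_{j=i}^{w}Q_{i,j-1}\Big/Q_{i,w}.\tag{2}$$
This is Theorem 5.5 of [3], written packet by packet.

Let $V(\cdot)$ be the sum of per-flow variances, and let $\rho(\cdot)$ be the supremum of $V(\cdot)/V(\mathrm{WS})$ over streams with more than $k$ flows. We assume $k\ge3$. By [3, 4], $V(\mathrm{WS})\le V(\mathrm{SSH})\le V(\mathrm{ASH})$, and the second inequality also holds when both algorithms are discretized.

## 4. VARIANCE RATIOS

Let $r_f$ be the final rank of $f$ and $R_i$ the $i$th smallest final rank. Let $S$ be the set of $k$ flows with the smallest final ranks, and $U$ the total size of the flows outside $S$. Algorithms are pure unless a grid is named.

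**LEMMA 4.1.** *On a stream with more than $k$ flows, $V(\mathrm{WS})\ge1$ and*
$$E[R_{k+1}^{-2}]\le E\sum_{f\notin S}r_f^{-2}\le E[U/R_k]\le V(\mathrm{WS}).$$

PROOF. Given the other flows, $f\notin S$ has probability $e^{-w\theta}$, and on this event $\theta=R_k$. The conditional WS variance is at least $e^{-w\theta}\max\{1,w/\theta\}$. Summing over flows gives the two lower bounds on $V(\mathrm{WS})$. The middle inequality follows from $\int_\theta^\infty we^{-wy}y^{-2}dy\le we^{-w\theta}/\theta$. The first is immediate. □

**THEOREM 4.2.** $\rho(\mathrm{ASH})=k$.

PROOF. Summing (1) gives $V(\mathrm{ASH})=kE[c(R_{k+1})]$, which is at most $kV(\mathrm{WS})$ by Lemma 4.1.

For the lower bound, take two 1-packet flows and $k-1$ flows of size $w\to\infty$. Let $M$ be the largest rank of a large flow. The law of $wM$ does not depend on $w$, so $E\ln^+(1/M)=\ln w+O_k(1)$.

The larger of the two single-packet ranks has density at most $2y$, and equal to $2y(1-O(y))$ near zero. Integrating $c(y)$ against it over $[M,1]$ gives $E[c(R_{k+1})]\ge2\ln w-O_k(1)$.

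Under WS, a 1-packet flow has variance at most $E[1/\max(u,M)]\le\ln w+O_k(1)$, where $u$ is the rank of the other 1-packet flow. A large flow has variance at most $\int_0^\infty2yw^2/(e^{wy}-1)\,dy=O(1)$. The ratio tends to $k$. □

Our upper bounds for SSH on the pure model and the exponential grid come from one inequality, proved in Section 6.2.

**LEMMA 4.3.** *For $L\ge6$ and a stream with more than $k$ flows, let*
$$\mathcal B(L)=\big((L+1)^2+4\big)\Big[(1+L/2)\,V(\mathrm{WS})+Lke^{-L}E[R_{k+1}^{-2}]\Big].$$
*In the pure model, $V(\mathrm{SSH})\le\mathcal B(L)$. On the exponential grid,*
$$V(\mathrm{SSH})\le16\,\frac{e^{(1-\mu)L}-1}{(1-\mu)L}\,\mathcal B(L).$$

**THEOREM 4.4.** $\rho(\mathrm{SSH})=(\frac12+o(1))\ln^3k$ *as $k\to\infty$.*

PROOF. For the upper bound, take $L=\ln k+\ln\ln k$ in Lemma 4.3 and apply Lemma 4.1. The lower bound is proved in Section 6.3. □

**THEOREM 4.5.** *On a stream with at least $2k+2$ flows, let $K=V(\mathrm{ASH})/V(\mathrm{WS})$. Then $V(\mathrm{SSH})\le C\ln^3(2K)\,V(\mathrm{WS})$ for an absolute constant $C$.*

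PROOF. The flows have rank at most 1 independently, each with probability above $1/2$. Hence $\Pr[R_{k+1}\le1]\ge1/2$ and $E[c(R_{k+1})]\ge c(1)/2$. Also $y^{-2}\le c(y)/c(1)$ for $y\le1$. Since $c(1)>3/4$,
$$E[R_{k+1}^{-2}]\le1+E[c(R_{k+1})]/c(1)\le4E[c(R_{k+1})].$$
Thus $kE[R_{k+1}^{-2}]\le4K\,V(\mathrm{WS})$. Take $L=6+\ln K$ in Lemma 4.3. □

## 5. DISCRETIZED SAMPLING RATES

The first adaptation on the rate grid lowers the rate from 1 to at most $\mu$. It can discard the first packets of a constant fraction of the flows that later become large.

**THEOREM 5.1.** *On the rate grid, $(1-\mu)(k-2)/80\le\rho(\mathrm{SSH})\le16k$.*

PROOF. The final rate is at least $p(R_{k+1})/2$, and $1/p(y)\le1+1/y$. By (1) and Lemma 4.1,
$$V(\mathrm{SSH})\le V(\mathrm{ASH})\le4kE[(1+1/R_{k+1})^2]\le16kV(\mathrm{WS}).$$
The lower bound is proved in Section 6.4. □

The exponential grid has nearly the same spacing at small rates, but is much finer near rate 1.

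**THEOREM 5.2.** *On the exponential grid, for large $k$ and uniformly in $\mu\in[1/2,1)$,*
$$\rho(\mathrm{SSH})=\Theta\Big(k^{1-\mu}\,\ln^2k\cdot\min\Big\{\ln k,\frac1{1-\mu}\Big\}\Big).$$

PROOF. For the upper bound, take $L=\ln k$ in Lemma 4.3, and use Lemma 4.1 and $(e^t-1)/t\le e^t\min\{1,1/t\}$. The lower bound is proved in Section 6.4. □

### The number of rate adaptations

A *rule* is any online method of maintaining a non-increasing threshold below which there are at most $k$ flows. These flows are the cached ones. Its *frequency* is $\limsup_{m\to\infty}a(m)/\ln m$, where $a(m)$ is the largest expected number of adaptations on an $m$-packet stream. The pure model has frequency $\Theta(k)$ [3, 4].

**LEMMA 5.3.** *The exponential grid has frequency at most $1/\ln(1/\mu)$.*

PROOF. Let $M$ be the largest rank among the first packets of the first $k+1$ flows, and $u$ the smallest rank in the stream. Every finite threshold is a grid point in $[\mu u,M]$. There are at most $2+\ln(M/u)/\ln(1/\mu)$ such points, and $E\ln(M/u)\le\ln m+\ln\ln k+O(1)$. □

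**THEOREM 5.4.** *Let $k$ be large and $L=\ln k$. Suppose a rule, with any unbiased adjusted weights that vanish on uncached flows, has ratio at most $\rho$, where $1\le\rho\le k^{2/3}$. Then its frequency is at least*
$$\Big(1-\frac4L\Big)\Big/\ln\frac{L+\ln L}{L-\ln(6\rho L)}.$$

The proof is in Section 6.5.

**COROLLARY 5.5.** *For fixed $\nu\ge1/\ln2$, the best ratio of a rule with frequency at most $\nu$ is $k^{1-e^{-1/\nu}+o(1)}$. A ratio of $(\ln k)^{O(1)}$ requires frequency $\Omega(\ln k/\ln\ln k)$, and frequency $\ln k/\ln\ln k$ suffices.*

PROOF. For $\rho=k^\gamma$, the bound of Theorem 5.4 tends to $1/\ln(1/(1-\gamma))$. For polylogarithmic $\rho$ it is $\Omega(L/\ln L)$. For the upper bounds, apply Theorem 5.2 and Lemma 5.3 with $\mu=e^{-1/\nu}$ and with $\mu=1-\ln\ln k/\ln k$. □

## 6. DEFERRED PROOFS

### 6.1 Variance and evictions

**LEMMA 6.1.** *Fix a flow $f$ and the ranks of all other flows, and let $A$ be the SSH weight of $f$.*

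*(a) If $n$ packets are counted, then $A\le n+x(\theta)$.*

*(b) For each $n\ge1$, $\mathrm{Var}(A)\ge n^2\Pr[f\text{ is uncached at some time after its }n\text{th packet}]$.*

*(c) We have*
$$\mathrm{Var}(A)\le E\Big[\sum_{\text{admissions of }f}c(\lambda)+\sum_{\text{evictions of }f}(n+1/r)^2\Big].$$
*Here $\lambda$ is the threshold just after the admission, and $n$ and $r$ are the size so far and the rank of $f$ at the eviction.*

PROOF. (a) Let packets $i,\ldots,w$ be counted. Let $a_j$ be the probability that the event defining $Q_{i,j-1}$ occurs and none of $u_i,\ldots,u_{j-1}$ is below $\theta$.

A packet of rank below $\theta$ keeps the flow cached to the end, and a flow cached at the end has such a packet. Splitting by the first one gives $Q_{i,w}=p(\theta)\sum_{j=i}^wa_j$. Moreover, $Q_{i,i-1}=a_i$, and $Q_{i,j-1}\le a_j+Q_{i,w}$ for $j>i$. By (2), $A\le1/p(\theta)+w-i=n+x(\theta)$.

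(b) Let $\ell_j=\min(u_1,\ldots,u_j)$ and $I_j=\mathbf 1[\ell_j<\theta_j]$, with $I_0=0$. Let $A_j$ be the weight (2) for the first $j$ packets and the thresholds $\theta_1,\ldots,\theta_j$, with $A_0=0$. For $y\le\theta_{j-1}$ put
$$s(y)=\Pr[\ell_j<y\mid I_1,\ldots,I_{j-1}].$$
Let $i$ be the index that follows the last zero in $I_0,\ldots,I_{j-1}$. The ranks before $u_i$ are at least $\theta_{i-1}$ and affect no later indicator. Hence $s(\theta_j)=Q_{i,j}/Q_{i,j-1}$, and
$$A_j=(A_{j-1}+1)\,I_j/s(\theta_j).$$
It follows that $A_j-j$ is a martingale. Stop it at the first $j\ge n$ with $I_j=0$, or at $w$ if there is none. In the former case its value is $-j$, which proves (b).

(c) With $a=A_{j-1}+1$, the conditional variance of the $j$th increment is
$$a^2\Big(\frac1{s(\theta_j)}-1\Big)=a^2\Big(\frac1{s(\theta_{j-1})}-1\Big)+\int_{\theta_j}^{\theta_{j-1}}\Big(\frac a{s(y)}\Big)^2ds(y).$$
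The first term is zero if $I_{j-1}=1$. Otherwise it equals $x(\theta_{j-1})=p(\theta_{j-1})c(\theta_{j-1})$, and $p(\theta_{j-1})$ is the probability that packet $j$ admits $f$.

In the integral, $a/s(y)$ is the weight that would result if $\theta_j$ were $y$. By (a) it is at most $j+1/y$. Finally, $\theta_j\le\ell_j<\theta_{j-1}$ is the event that $f$ is evicted at size $j$, and its rank is then $\ell_j$. Taking expectations and summing over $j$ proves (c). □

### 6.2 Proof of Lemma 4.3

*Charging admissions.* Admissions at an infinite threshold cost nothing. Consider an adaptation that sets the threshold to $\lambda$ and evicts $b$ of the $k$ cached flows. At most $b$ flows are admitted while $\lambda$ is in force, including the flow that caused the adaptation. Each evicted flow has rank $r\le2\lambda$, so $c(\lambda)\le4/r^2$. Lemma 6.1(c) therefore gives
$$V(\mathrm{SSH})\le E\sum_{\text{evictions}}\big[(n+1/r)^2+4/r^2\big].\tag{3}$$

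*Integrating over ranks.* For $y>0$, let $z=z(y)$ be the smallest grid point above $y$. In the pure model let $z=y$. Call a flow *marked* once its rank is below $z$.

Let $T_f$ be the first time at which $k$ flows other than $f$ are marked. Let $n_f$ be the number of packets of $f$ before $T_f$, with $n_f=0$ if there is no such time. Both quantities are determined by the other flows.

The conditional threshold of $f$ first becomes at most $y$ at time $T_f$. Evictions of $f$ with rank $y$ thus have conditional density $n_fe^{-n_fy}$. By (3),
$$V(\mathrm{SSH})\le\int_0^\infty y^{-3}\sum_fE[\psi(n_fy)]\,dy,\qquad\psi(v)=v\big((v+1)^2+4\big)e^{-v}.\tag{4}$$
Put $\Lambda=(L+1)^2+4$. We split the sum according to whether $n_fz\le L$.

*Flows with $n_fz\le L$.* For these flows,
$$\psi(n_fy)\le y\Lambda e^{(1-y/z)L}\cdot n_fe^{-n_fz}.$$
The factor $e^{-n_fz}$ is the conditional probability that $f$ is unmarked at $T_f$. On that event, $T_f$ equals the time $T$ at which the $k$th flow overall becomes marked. This time exists exactly when $R_k<z$.

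The flows that are never marked then have total size at most $U$. The number of flows marked after $T$ is $M(z)=|\{f\notin S:r_f<z\}|$, and each of them contributes at most $L/z$ to the sum below. Hence
$$\sum_fE[n_fe^{-n_fz};\,n_fz\le L]\le E[U;\,R_k<z]+\frac Lz\,E[M(z)].$$

*Flows with $n_fz>L$.* The function $\psi$ decreases on $[3,\infty)$, and $Ly/z\ge3$. Thus
$$\psi(n_fy)\le\psi(Ly/z)\le L\Lambda e^{-Ly/z}.$$
Such a flow is marked at $T_f$ with conditional probability at least $1/2$. If it is, then $R_{k+1}<z$ and $f$ is among the first $k$ flows to be marked. Therefore
$$\sum_f\Pr[n_fz>L]\le2k\Pr[R_{k+1}<z].$$

*Summation.* The integrand in (4) is at most
$$\Lambda e^{(1-y/z)L}\Big[\frac{E[U;\,R_k<z]}{y^2}+\frac L{y^3}\Big(E[M(z)]+2ke^{-L}\Pr[R_{k+1}<z]\Big)\Big].$$
In the pure model its integral is
$$\Lambda\Big[E[U/R_k]+\frac L2E\sum_{f\notin S}r_f^{-2}+Lke^{-L}E[R_{k+1}^{-2}]\Big],$$
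which is at most $\mathcal B(L)$ by Lemma 4.1.

On the exponential grid, integrate over each cell $[\mu z,z)$, using $y\ge z/2$ and
$$\int_{\mu z}^ze^{(1-y/z)L}dy=\frac zL\big(e^{(1-\mu)L}-1\big).$$
For $i=1,2$, the sum of $z^{-i}$ over grid points $z>r$ is at most $r^{-i}/(1-\mu)$. With Lemma 4.1, the total is at most
$$8\Lambda\,\frac{e^{(1-\mu)L}-1}{(1-\mu)L}\Big[(1+L)V(\mathrm{WS})+2Lke^{-L}E[R_{k+1}^{-2}]\Big].$$
This implies the second bound. □

### 6.3 Lower bound for the pure model

For $B\ge3$, the stream $\sigma_B$ starts with $B$ flows of one packet each. It continues with $w=kB^2$ rounds, each containing one packet from each of $k-2$ *large* flows. Let $\xi_i$ be the $i$th smallest rank of a 1-packet flow, and let $N(y)$ be the number of these ranks below $y$. Let $\Gamma_i$ be the $i$th point of a unit-rate Poisson process $\Pi$.

**LEMMA 6.2.** *On $\sigma_B$, $V(\mathrm{WS})\le B^2+2B$.*

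PROOF. The $i$th smallest of at most $B$ packet ranks is stochastically at least $\Gamma_i/B$. The final conditional threshold of a 1-packet flow is at least the second smallest rank of the other such flows. Its variance is therefore at most $E[B/\Gamma_2]=B$.

The conditional threshold of a large flow is at least $\xi_3$. Its variance is therefore at most
$$\int_0^\infty\frac{w^2}{e^{wy}-1}\cdot\frac{B^3y^2}2\,dy=\frac{\zeta(3)B^3}w\le\frac{2B}k.\qquad□$$

Now let $L=\ln k$ and $B=\lceil L\rceil$. Fix $\varepsilon\in(0,1/2)$, and put $\kappa=(1-\varepsilon)/(1+\varepsilon)$ and $y_j=\kappa L/j$. Consider the rounds $j$ with $By_j\in[\varepsilon,1/\varepsilon]$, and write $J=\lfloor\varepsilon j\rfloor$. The estimates below are uniform over these rounds as $k\to\infty$.

Let $G_j$ be the event that at least $B$ large flows have rank at least $y_j$ after round $j+J$. Each large flow has such a rank with probability at least $k^{-1+\varepsilon}$. By a Chernoff bound, $G_j$ fails with probability $\exp(-\Omega(k^\varepsilon))$.

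On $G_j$, the threshold is at least $y_j$ through round $j+J$. After round $j$ the cache then holds at least $N(y_j)$ 1-packet flows. Consequently, at least $(N(y_j)-2)_+$ large flows are uncached.

For a large flow $f$ that is uncached after round $j$, let $H_{f,j}$ be the event that

- its packet $j+1$ has rank below $y_j$, and
- one of its packets $j+2,\ldots,j+J$ has rank below $\varepsilon/B$.

These packets are independent of everything up to round $j$. Since $y_j\to0$ and $J/B\to\infty$, the conditional probability of $H_{f,j}$ is $(1-o(1))y_j$.

The threshold never falls below $\xi_3$. Suppose that $G_j$, $H_{f,j}$, and $\xi_3\ge\varepsilon/B$ all hold. Then $f$ stays cached from packet $j+1$ to the end, so exactly $j$ of its packets are uncounted. By Lemma 6.1(a), its size is underestimated by at least $j-B/\varepsilon=(1-o(1))j$.

For a given $f$, these joint events are disjoint for different $j$. The failures of $G_j$ contribute $o(1)$ in total. Hence
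$$V(\mathrm{SSH})\ge(1-o(1))\sum_jj^2y_j\,E\big[(N(y_j)-2)_+;\,\xi_3\ge\varepsilon/B\big]-o(1).$$
Substitute $v=By_j$. The process $N(v/B)$ converges to $\Pi(v)$, so Fatou's lemma gives
$$\liminf_{k\to\infty}\frac{V(\mathrm{SSH})}{B^2L^3}\ge\kappa^3\int_\varepsilon^{1/\varepsilon}E\big[(\Pi(v)-2)_+;\,\Gamma_3\ge\varepsilon\big]\frac{dv}{v^3}.$$
As $\varepsilon\to0$, the right side tends to
$$\frac12\sum_{i\ge3}E[\Gamma_i^{-2}]=\frac12\sum_{i\ge3}\frac1{(i-1)(i-2)}=\frac12.$$
With Lemma 6.2, this completes the proof of Theorem 4.4. □

### 6.4 Lower bounds for the two grids

We use $\sigma_8$, on which $V(\mathrm{WS})\le80$.

*Rate grid.* After the first round there are more than $k$ flows, so the rate is at most $\mu$. Each large flow has one packet and is uncached with probability at least $1-\mu$. Lemma 6.1(b) with $n=1$ gives $V(\mathrm{SSH})\ge(1-\mu)(k-2)$. This proves Theorem 5.1. □

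*Exponential grid.* Let $L=\ln k$, and let $\alpha$ be the largest power of $\mu$ with $\ln(1/\alpha)\ge8/L$. Let $y_1$ be the largest grid point that is at most $1/2$. Take $y_i=y_1\alpha^{i-1}$ for all $i\ge1$ with $\alpha^{i-1}\ge1/2$.

These grid points lie in $[1/8,1/2]$. Since $\ln(1/\alpha)\le8/L+2(1-\mu)$, their number is $q=\Omega(\min\{L,1/(1-\mu)\})$. Put $n_i=\lceil L/y_i\rceil\ge2L$.

Fix a large flow $f$ and define two events at the end of round $n_i$:

- $F_i$: all other large flows, and at least three 1-packet flows, have rank below $y_i$.
- $E_i$: the rank of $f$ is at least $\mu y_i$.

On $F_i$ the conditional threshold is at most $\mu y_i$, so $f$ is uncached on $E_i\cap F_i$. We have
$$\Pr[F_i]\ge(1-1/k)^{k-3}\Pr[\xi_3<1/8]=\Omega(1),\qquad\Pr[E_i]\ge k^{-\mu}e^{-1/2}.$$
For $j>i$, we have $y_j/y_i\ge1/2$, and therefore
$$(n_j-n_i)y_j\ge L(1-\alpha^{j-i})-\tfrac12\ge4(j-i)-\tfrac12.$$
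It follows that
$$\Pr[E_j\mid E_i]=e^{-(n_j-n_i)\mu y_j}\le e^{-2(j-i)+1/4}.$$
These bounds sum to less than $1/2$ over $j>i$.

The events $E_i\setminus\bigcup_{j>i}E_j$ are disjoint. Each has probability at least $\Pr[E_i]/2$ and is independent of $F_i$. So with probability $\Omega(qk^{-\mu})$, the flow $f$ is uncached at a time when it has at least $2L$ packets. Lemma 6.1(b), summed over the large flows, gives $V(\mathrm{SSH})=\Omega(L^2qk^{1-\mu})$. This proves Theorem 5.2. □

### 6.5 Proof of Theorem 5.4

Let $k+1$ flows send one packet each per round, and consider the prefix of $n$ rounds. For each flow, the WS inclusion probability $1-e^{-n\theta}$ is distributed as the maximum of $k$ uniform variables. Hence
$$V(\mathrm{WS})=n^2\,\frac{k+1}{k-1}\le3n^2.$$
Let $Z_n$ be the number of flows that the rule leaves uncached after round $n$. Each has error $n$, so $E[Z_n]\le3\rho$.

Put $a=L-\ln(6\rho L)$ and $b=L+\ln L$. Consider three events:

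- $Z_n>3\rho L$. Its probability is at most $1/L$, by Markov's inequality.
- At most $3\rho L$ flows have rank at least $a/n$. This count is binomial with mean at least $6\rho L$, so the probability is at most $1/L$, by Chebyshev's inequality.
- Some flow has rank above $b/n$. The probability is at most $2/L$, by a union bound.

If none of them occurs, the threshold after round $n$ lies in $(a/n,b/n]$. The upper limit holds because at least one flow is uncached.

Let $n_1=1$ and $n_{i+1}=\lceil n_ib/a\rceil$. The intervals $(a/n_i,b/n_i]$ are disjoint, and the threshold visits each with probability at least $1-4/L$. Moving between two of them takes an adaptation. As the stream length $m$ tends to infinity, the number of rounds $n_i$ that it contains is $(1-o(1))\ln m/\ln(b/a)$. The bound on the frequency follows. □

## 7. CONCLUSION

Step counting reduces the worst-case gap between sample-and-hold and WS from $k$ to $(\frac12+o(1))\ln^3k$. Whether an implementation keeps this gain depends on how it lowers the sampling rate. A grid that is geometric in $-\ln(1-p)$ keeps it, up to a constant factor, with $O(\log k)$ adaptations per doubling of the stream. We have not determined the leading constants for the discretized algorithms, or the corresponding ratios for byte counts and hybrids.
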